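# A Matrix-Independent Learning Rate and Condition-Number-Free Convergence for the Perturbed NQC Cross-Correlation Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nonquadratic criterion (NQC) was introduced so that a cross-correlation network could learn a principal singular subspace quickly, at a learning rate chosen without knowledge of the matrix. Its original analysis covers only a limiting differential equation. This paper proves such a guarantee for the discrete parallel gradient rule, given large Gaussian initial weights and a polynomially small random perturbation at each step. Let $C$ be any fixed $M\times N$ matrix of rank at least $r$, and let $\ell$ be of order $\ln(MN/\varepsilon\delta)$. With a constant learning rate of order $1/(r\ell^3)$, the network yields a rank-$r$ approximation with spectral error at most $(1+\varepsilon)\sigma_{r+1}$ in $O(r^2\ell^5(\ell+1/\varepsilon))$ steps, with probability at least $1-\delta$. If the rate is raised to $1/2$ at a preassigned time, $O(r^3\ell^6+r\ell^2/\varepsilon)$ steps suffice. Neither the rates nor these bounds involve any singular value. When the relative gap at $r$ is at least $\varepsilon$, its inverse replaces $1/\varepsilon$, and both subspaces are recovered. Without perturbation, convergence is proved for a much smaller matrix-independent rate, with no time bound.

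**Index Terms**—Condition number, cross-correlation neural network, global convergence, learning rate, nonquadratic criterion (NQC), principal singular subspace, saddle point.

## I. INTRODUCTION

The singular value decomposition (SVD) of a cross-correlation matrix reveals the features that two data streams share. Diamantaras and Kung [2] showed that a pair of linear networks can learn them. The learning rate of such Hebbian rules must be matched to the unknown matrix, and weak features are learned slowly when strong ones are present.

Feng, Zhang, and Bao [1] proposed to remove this difficulty by descending a logarithmic criterion, the NQC, a two-sided relative of the criterion of Miao and Hua [3]. They studied its stationary points and gradient flow, and simulated the fixed rate $0.49$. A flow, however, does not tell how small the discrete steps must be. The Hessian of the NQC is unbounded, and its norm at the saddle points grows with the ratios of singular values.

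Several later results bear on this question. Discrete-time dynamics were analyzed in [4] for the cross-coupled Hebbian rule. Hauser *et al.* [5] proved that a one-sided determinant criterion has no spurious local optima, and observed numerically that it tolerates constant steps. Alimisis and Vandereycken [6] gave rates for block Riemannian descent, which depend on the spread of the spectrum. Preconditioning removes the condition number from the factorization of exactly low-rank matrices [7], [8]. Jedra and Shah [9] treat general matrices by a preconditioned method that finds one component at a time. Their bound involves all the leading gaps and the logarithm of the condition number.

We show that gradient descent on the NQC needs no preconditioning, deflation, or orthonormalization. For a fixed matrix, with large random initial weights and very small perturbations, it finds $r$ features together in a time that does not depend on the condition number. We know of no earlier bound of this kind for a cross-correlation network. The proof has three parts.

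1. The local curvature is governed by the residual $C-CV(U^TCV)^{-1}U^TC$. Under an explicit condition, a discrete step cannot increase its norm.
2. Weight decay raises the curvature slowly, whereas high curvature uses up a bounded potential quickly. The trajectory therefore keeps that condition in force.
3. In coordinates that move with the network, saddle points are left with a large gain in the potential. This gives the dependence $1/\varepsilon$.

The coupling of two trajectories in the last part is due to Jin *et al.* [10]. Their theorem assumes global Lipschitz constants, which the NQC lacks. Random perturbation of the weights was already suggested in [1, Remark 3.3].

## II. PRELIMINARIES

### A. Notations and Facts

- $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$: spectral, Frobenius, and nuclear norms.
- $\succeq$: the positive-semidefinite order.
- $C$: a fixed real $M\times N$ matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and $\sigma_r>0$. We put $\sigma_{r+1}=0$ if $r=\min(M,N)$.
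- $X\Sigma Y^T$: a rank-$r$ truncated SVD of $C$. The ranges of $X$ and $Y$ form the principal singular subspace (PSS).
- $g=1-\sigma_{r+1}/\sigma_r$: the relative gap, which may be zero.
- $O(\cdot)$, $c_0,c_1,\dots$: all constants are absolute.

A prime marks a quantity of the right network. Formulas for such quantities follow by symmetry.

**Fact 2.1 [11]:** An $r\times r$ standard Gaussian matrix $Z$ satisfies $\Pr\{\sigma_{\min}(Z)\le t\}\le2.35\,t\sqrt r$.

**Fact 2.2 (Łojasiewicz, see [12]):** If $f$ is real analytic near $x$, there are $c>0$ and $\vartheta\in(0,1)$ such that $\|\nabla f\|\ge c|f-f(x)|^\vartheta$ near $x$.

**Fact 2.3 (center-stable manifold, see [13]):** Let a smooth local diffeomorphism have a fixed point at which its Jacobian has an eigenvalue of modulus greater than one. In some neighborhood of that point, the points whose forward orbits stay in the neighborhood form a null set.

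### B. Formulations Related to the NQC

A state $x=(U,V)\in\mathbb R^{M\times r}\times\mathbb R^{N\times r}$ is *regular* if $K=U^TCV$ is invertible. On regular states the NQC is

$$J(U,V)=-\ln|\det K|+\tfrac12(\|U\|_F^2+\|V\|_F^2).$$

Put $L=K^{-1}$, $P=CVL$, and $P'=C^TUL^T$. The gradient rule of [1], with both networks updated from the same state, is

$$U_+=(1-\eta)U+\eta P,\qquad V_+=(1-\eta)V+\eta P'. \tag{1}$$

**Definition 2.1:** For a regular state, let

$$G=U^TU,\quad G'=V^TV,\quad T=P-UG^{-1},\quad T'=P'-VG'^{-1},$$

$$E=C-PKP'^T=C-CV(U^TCV)^{-1}U^TC .$$

Thus $E$ is the error of the generalized Nyström approximation [14] defined by the weights. We use the scalars

$$\kappa=\sigma_{\min}(K),\qquad s=\|E\|/\kappa,\qquad p=\max(\|P\|,\|P'\|),\qquad \tau^2=\|T\|_F^2+\|T'\|_F^2,$$

$$d=\max(\|G-I\|,\|G'-I\|),\qquad u=\min(\lambda_{\min}(G),\lambda_{\min}(G')),$$

$$\Delta=\sum_{i\le r}\ln\sigma_i-\ln|\det(G^{-1/2}KG'^{-1/2})|.$$

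We call $s$ the *stiffness* and $\Delta$ the *volume deficit*.

**Property 2.1:** Direct multiplication gives

$$U^TP=I,\quad U^TT=0,\quad P^TP=G^{-1}+T^TT,\quad U^TE=0,\quad EV=0 .$$

The $i$th singular value of $G^{-1/2}KG'^{-1/2}$ is at most $\sigma_i$. Hence

$$\Delta\ge0,\qquad \kappa\ge u\,\sigma_re^{-\Delta}. \tag{2}$$

Also, $J-\min J=\Delta+\frac12\sum(y-1-\ln y)$, where $y$ runs over the eigenvalues of $G$ and $G'$.

**Property 2.2:** Let $(U^\sharp,V^\sharp)$ be another state, and put $A=U^{\sharp T}P$ and $A'=V^{\sharp T}P'$. Then

$$K^\sharp=AKA'^T+U^{\sharp T}EV^\sharp. \tag{3a}$$

If $A$, $A'$, and $K^\sharp$ are invertible and $\Pi=I-PA^{-1}U^{\sharp T}$, then

$$P^\sharp=PA^{-1}+\Pi EV^\sharp L^\sharp,\qquad E^\sharp=\Pi(E-EV^\sharp L^\sharp U^{\sharp T}E)\Pi'^T. \tag{3b}$$

*Proof:* Equation (3a) follows from $C=PKP'^T+E$. Property 2.1 at the new state gives $P^\sharp=PA^{-1}+\Pi P^\sharp$ and $E^\sharp=\Pi E^\sharp\Pi'^T$. Since $\Pi P=0$ and $\Pi'P'=0$, we have $\Pi C=\Pi E$ and $C\Pi'^T=E\Pi'^T$. Substitution gives (3b). ∎

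## III. MONOTONICITY AND LANDSCAPE OF THE NQC

**Definition 3.1:** Let $\alpha=1-\eta d/(1+d)$. A regular state and a rate $\eta$ are *admissible* if

$$0<\eta\le\tfrac12,\qquad u\ge0.9,\qquad \eta s\le0.6\alpha^2,\qquad \eta\max(\|T\|^2,\|T'\|^2)\le0.1 .$$

**Theorem 3.1:** After an admissible step (1), the state is regular, and the following hold.

1. $\kappa_+\ge\alpha^2\kappa$.
2. $\|E_+\|\le\|E\|$.
3. $d_+\le(1-\eta)d+\eta^2\tau^2$ and $u_+\ge\min(u,1)$. This part needs only $\eta\le1/2$ and $u\ge0.9$.
4. $\Delta_+\le\Delta-\eta\tau^2/4$.
5. If also $\eta\le0.01$, $\eta s\le0.01$, and $\eta p^2\le1/20$, then $\eta p_+^2\le1/21$.

*Proof:* See Appendix A.

**Definition 3.2:** A regular state is *$\lambda$-accurate* if $\tau\le\lambda$, $d\le\lambda$, and $s\le1+\lambda$.

**Theorem 3.2:** A $\lambda$-accurate state with $\lambda\le1/10$ satisfies

$$\|E\|\le(1+8\lambda)\sigma_{r+1},\qquad \sigma_r\le(1+8\lambda)\kappa,\qquad \Delta\le6r\lambda .$$

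*Proof:* See Appendix A.

**Remark 3.1:** Admissibility involves $\|E\|/\kappa$ and not $\|C\|/\kappa$. The strongest $r$ singular values enter through $PKP'^T$ and put no restriction on the step.

## IV. PERTURBED NQC LEARNING ALGORITHM

Given $\varepsilon,\delta\in(0,1)$, choose $m\ge\max(m_0,MN/(\varepsilon\delta))$, where $m_0$ is an absolute constant. Set

$$\ell=\ln m,\qquad \rho=m^{-40},\qquad \eta_*=\frac1{c_1r\ell^3},\qquad k_1=\lceil c_2r^3\ell^6\rceil .$$

*Initialization:* The entries of $x_0=(U_0,V_0)$ are independent centered Gaussian variables with standard deviation $m^6$.

*Update:* Add to $x_k$ an independent perturbation, uniform in the Frobenius ball of radius $\rho$, to obtain $\tilde x_k$. Apply (1) to $\tilde x_k$ with rate $\eta_k$ to obtain $x_{k+1}$.

*Schedule A:* $\eta_k=\eta_*$ for all $k$.

*Schedule B:* $\eta_k=\eta_*$ for $k<k_1$. Afterwards $\eta_k=\eta$, any fixed number in $[\eta_*,1/2]$.

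None of these choices depends on the entries of $C$. The powers of $m$ have not been optimized.

## V. GLOBAL CONVERGENCE ANALYSIS

**Theorem 5.1:** There are absolute constants $c_1,c_2,c_3,m_0$ with the following property. Let $C$ be any matrix with $\sigma_r>0$, let $\bar g=\max(\varepsilon,g)$, and put

$$k_*=c_3r^2\ell^5\Big(\ell+\frac1{\bar g}\Big)\quad\text{(Schedule A)},\qquad k_*=k_1+\frac{c_3r\ell^2}{\eta\bar g}\quad\text{(Schedule B)}.$$

Then $k_*\le m^2$. With probability at least $1-\delta$, the algorithm of Section IV is well defined up to time $m^3$, and for every $k\in[k_*,m^3]$,

$$\|C-CV_k(U_k^TCV_k)^{-1}U_k^TC\|\le(1+\varepsilon)\sigma_{r+1},\qquad \Delta_k\le r\varepsilon. \tag{4}$$

If $g\ge\varepsilon$, then also $d_k\le\varepsilon$, and the principal angles between the ranges of $U_k,V_k$ and the PSS all have sine at most $\varepsilon$.

*Proof:* See Appendix D, which uses the five lemmas below.

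The constant $m_0$ is chosen last. In particular, $1/m\le\eta_*\le0.01$. Write $\omega=m^{-30}$ and $\bar\omega=m^{-26}$.

**Lemma 5.1 (Initialization):** With probability at least $1-\delta/2$, the state $x_0$ is regular, and

$$u_0\ge1,\quad d_0\le m^{14},\quad p_0\le1,\quad s_0\le4m^{-2},\quad \Delta_0\le6r\ell. \tag{5}$$

**Lemma 5.2 (Perturbation):** Let a regular state have $u\ge0.95$, $d\le m^{15}$, and $p,s\le m$. A perturbation of Frobenius norm at most $\rho$ leaves it regular. It multiplies $\|E\|$ by at most $e^\omega$, and changes each of $\ln\kappa,\Delta,\tau,p,u,d$ by at most $\omega$.

*Proofs:* See Appendix B.

Call step $k$ *safe* if $x_k$ satisfies the hypotheses of Lemma 5.2, $\eta_ks_k\le1$, and $(\tilde x_k,\eta_k)$ is admissible. The *energy* of step $k$ is $e_k=\eta_k\tau(\tilde x_k)^2$. Suppose that the steps $j=i,\dots,k-1$ are safe and $k\le m^3$. Theorem 3.1 and Lemma 5.2 give

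$$\|E_k\|\le e^{\bar\omega}\|E_i\|,\qquad u_k\ge\min(u_i,1)-\bar\omega,\qquad \Delta_k+\tfrac14\sum_je_j\le\Delta_i+\bar\omega, \tag{6a}$$

$$d_{j+1}\le(1-\eta_j)d_j+\eta_je_j+\omega,\qquad d_k+\sum_j\eta_jd_j\le d_i+\sum_j\eta_je_j+\bar\omega, \tag{6b}$$

$$s_{j+1}\le e^{2\omega}\alpha(\tilde x_j)^{-2}s_j. \tag{6c}$$

The total energy is therefore $O(r\ell)$. The next lemma shows that stiffness above one forces energy to be spent.

**Lemma 5.3 (Escape):** There is an absolute constant $c_0\in(0,1)$ such that the following holds. Let $1/m\le\eta\le1/2$, and let $x_k$ be regular with $u\ge0.99$, $d\le2m^{14}$, and $1<s\le1/\eta$. Put

$$\gamma=1-\frac1s,\qquad \theta=\frac{c_0\gamma}{\ell},\qquad n=\Big\lceil\frac{100\ell}{\eta s\gamma}\Big\rceil .$$

Assume that $\gamma\ge m^{-2}$, that $\tau\le c_0\gamma\sqrt s$, and that either $d\le\theta$ or $s\ge\ell/\theta$. Let the next $n$ steps use the rate $\eta$. Given the past, the probability that they are defined and have total energy at most $\theta$ is at most $m^{-19}$.

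*Proof:* See Appendix C.

Let $\mathcal G$ be the event that (5) holds and that the exceptional event of Lemma 5.3 occurs for no $k<m^3$. Then $\Pr(\mathcal G)\ge1-\delta$.

**Lemma 5.4 (Stability):** On $\mathcal G$, all steps before time $m^3$ are safe for as long as the rate has been $\eta_*$.

**Lemma 5.5 (Progress):** Assume $\mathcal G$, and let $2m^{-2}\le\lambda\le1/10$ and $\beta\ge\lambda$. Suppose that all steps before time $k\le m^3$ are safe, and that the rate is a constant $\eta$ on $[i,k)$. If $d_i\le\beta$, $\Delta_i\le r\beta$, and no iterate in $[i,k)$ is $\lambda$-accurate, then

$$k-i=O\big(r\ell^2\beta/(\eta\lambda^2)\big).$$

*Proofs:* See Appendix D.

A matrix-independent rate also exists without perturbation.

**Theorem 5.2:** There is an absolute constant $c>0$ such that the following holds. Fix $\eta>0$, and let $x_0$ be regular with $u_0\ge1$ and

$$\eta\,[\,s_0(1+d_0)^3+p_0^2+\Delta_0+1\,]\le c. \tag{7}$$

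Then the unperturbed iteration (1) is defined for all time, $\|E_k\|$ and $\Delta_k$ are nonincreasing, and $x_k$ converges. For almost every such $x_0$, the limit is a global minimizer of $J$. In particular, with the initialization of Section IV and $\eta\le m^{-41}$, the limit is a global minimizer with probability at least $1-\delta$.

*Proof:* See Appendix E.

**Remark 5.1:** The factor $1/(\eta g)$ cannot be avoided when $r<\min(M,N)$. By (16) below, the linearization of (1) at a minimizer has the eigenvalue $1-\eta g$.

**Remark 5.2:** Subspace iteration is also free of the condition number and needs only $O(\ell/\varepsilon)$ block products, and block Krylov iteration needs fewer [15]. Theorem 5.1 does not improve on those methods. It shows that a gradient rule matches subspace iteration up to factors polynomial in $r$ and $\ell$.

## VI. CONCLUSION

For a fixed cross-correlation matrix, the perturbed NQC network with large random initial weights converges at a learning rate that can be set in advance. Its running time is polylogarithmic in the dimensions and independent of the condition number. After an initial period of known length, the rate $0.49$ of [1] is valid for every matrix of rank at least $r$.

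Three matters are not settled here: use of a rate near $1/2$ from the first step, a time bound without perturbation, and the sample-driven recursive algorithm of [1].

## APPENDIX A: PROOFS OF THEOREMS 3.1 AND 3.2

Write $a=1-\eta$, $b=\eta$, and $A_0=aI+bG^{-1}\succeq\alpha I$. Then $U_+=UA_0+bT$. In Property 2.2,

$$A=aI+bP^TP=A_0+bT^TT,\qquad K_+=AKA'+b^2T^TET'. \tag{8}$$

We use an elementary inequality. If $B$ is symmetric and $B\succeq\alpha I+bZ^TZ$ with $\alpha,b>0$, then $B^2\succeq2\alpha B-\alpha^2I\succeq\alpha^2I+2\alpha bZ^TZ$. Thus $B^{-1}[\alpha I,\sqrt{2\alpha b}\,Z^T]$ is a contraction, and

$$\|Bz\|^2\ge\alpha^2\|z\|^2+2\alpha b\|Zz\|^2,\qquad \|B^{-1}(w+Z^Ty)\|^2\le\frac{\|w\|^2}{\alpha^2}+\frac{\|y\|^2}{2\alpha b}. \tag{9}$$

*Part 1.* Let $w=K_+z$. By (8), $KA'z=A^{-1}(w-b^2T^TET'z)$. Applying (9) to both sides gives

$$\kappa^2(\alpha^2\|z\|^2+2\alpha b\|T'z\|^2)\le\frac{\|w\|^2}{\alpha^2}+\frac{b^3\|E\|^2}{2\alpha}\|T'z\|^2 .$$

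Since $bs\le2\alpha$, we obtain $\|w\|\ge\alpha^2\kappa\|z\|$.

*Part 2.* Let $t=b/a$ and fix $y$. Put

$$z=L_+U_+^TCy,\qquad v=E_+y=C(y-V_+z),\qquad y_1=y-bP'z .$$

From $C=E+PKP'^T$, $EV=0$, and $P'^TV=I$, we get

$$v=Ey_1+Pw,\qquad w=K(P'^Ty_1-az).$$

Here $U^Tv=w$ and $U_+^Tv=0$, so $w=-tP^Tv$. It follows that $az=P'^Ty_1+tLP^Tv$, and

$$(I+tPP^T)v=Ey_1,\qquad (I+tP'P'^T)y_1=y-t^2P'LP^Tv .$$

Using (9) with $1,t$ in place of $\alpha,b$ yields

$$\|v\|^2+2t\|P^Tv\|^2\le\|E\|^2\|y_1\|^2\le\|E\|^2\|y\|^2+\tfrac12t^3s^2\|P^Tv\|^2 .$$

Since $ts\le2$, we conclude that $\|v\|\le\|E\|\|y\|$.

*Part 3.* We have $G_+=A_0GA_0+b^2T^TT$. An eigenvalue $y\ge0.9$ of $G$ gives the eigenvalue $y^*=(a+b/y)^2y$ of $A_0GA_0$, and

$$y^*-1=(y-1)(a^2-b^2/y).$$

The last factor lies in $[-0.03,a]$ and is nonnegative if $y\ge1$. If $y\le1$, then $y^*\ge y$. Both claims follow.

*Part 4.* Since $\|A_0\|\le1.06$ and $b\|T\|^2\le0.1$,

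$$\ln\det A-\ln\det A_0=\ln\det(I+bTA_0^{-1}T^T)\ge b\|T\|_F^2/1.16\ge0.86\,b\|T\|_F^2 .$$

Since $A_0GA_0\succeq0.9I$,

$$\tfrac12\ln\det G_+-\tfrac12\ln\det G-\ln\det A_0\le b^2\|T\|_F^2/1.8\le0.28\,b\|T\|_F^2 .$$

Finally, $K_+=AKA'(I+Z)$ with $Z=b^2A'^{-1}LA^{-1}T^TET'$. Admissibility gives $\|Z\|\le0.06$ and $\|Z\|_*\le0.3b\tau^2$. Therefore

$$\ln|\det(I+Z)|\ge-\|Z\|_*/(1-\|Z\|)\ge-0.32\,b\tau^2 .$$

Adding the estimates for both networks gives $\Delta-\Delta_+\ge0.26\,b\tau^2$.

*Part 5.* By (3b),

$$P_+=PA^{-1}+b(I-bPA^{-1}P^T)EP'L_+ .$$

The matrix in parentheses is a contraction. Let $\bar p=(20b)^{-1/2}$. The function $y/(a+by^2)$ increases on $[0,\bar p]$, so

$$\|P_+\|\le\bar p\,(1/1.04+0.01/0.99^2)\le0.972\,\bar p .$$

Since $0.972^2/20<1/21$, Theorem 3.1 is proved. ∎

For Theorem 3.2, let $U_\perp,V_\perp$ be orthonormal bases of the orthogonal complements of the ranges of $U,V$. Then

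$$C=[P,U_\perp]\,B\,[P',V_\perp]^T,\qquad B=\operatorname{diag}(K,\,U_\perp^TEV_\perp).$$

The matrix $[P,U_\perp]$ is within $2\lambda$ of the orthogonal matrix $[UG^{-1/2},U_\perp]$. Hence

$$(1-2\lambda)^2\sigma_i(B)\le\sigma_i\le(1+2\lambda)^2\sigma_i(B).$$

Since $\|E\|\le(1+\lambda)\kappa$, we have $\sigma_{r+1}(B)\ge\|E\|/(1+\lambda)$, and $\sigma_i(B)\le(1+\lambda)\sigma_i(K)$ for $i\le r$. This gives the first two bounds. It also gives

$$\Delta\le\sum_{i\le r}\ln\frac{\sigma_i}{\sigma_i(K)}+r\lambda\le6r\lambda .\qquad∎$$

## APPENDIX B: PROOFS OF LEMMAS 5.1 AND 5.2

*Lemma 5.1.* Drop the index $0$. The ranges of $CV$ and $C^TU$ have dimension $r$ almost surely. Let $Z$ and $Z'$ be orthonormal bases for them. Each of $Y^TV$, $U^TZ$, and $V^TZ'$ is $m^6$ times a standard Gaussian matrix.

By Fact 2.1 and Markov's inequality, outside an event of probability $12MN/m^2\le\delta/2$, these three matrices have smallest singular value at least $m^4$, and $\|U\|,\|V\|\le m^7$. Then $u\ge1$ and $d\le m^{14}$. Since $P=Z(U^TZ)^{-1}$, we have $p\le m^{-4}$. For $i\le r$,

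$$\sigma_i(K)\ge m^4\sigma_i(CV)\ge m^4\sigma_i(\Sigma Y^TV)\ge m^8\sigma_i,$$

so $\Delta\le6r\ell$. Finally, $EV=0$ gives

$$E=(I-PU^T)(C-X\Sigma Y^T)\big(I-V(Y^TV)^{-1}Y^T\big).$$

Thus $\|E\|\le(1+m^3)^2\sigma_{r+1}$ and $s\le4m^{-2}$. ∎

*Lemma 5.2.* Let the perturbation be $(\Xi,\Xi')$. In Property 2.2,

$$A=I+\Xi^TP,\qquad U^{\sharp T}E=\Xi^TE,\qquad EV^\sharp=E\Xi',\qquad \Pi E=(I-PA^{-1}\Xi^T)E .$$

So $K^\sharp=AK(I+Z)A'^T$ with $\|Z\|_*=O(s\rho^2)$. Consequently $\ln\kappa$ and $\ln|\det K|$ change by $O(m^2\rho)$. By (3b),

$$\|E^\sharp\|\le(1+O(m\rho))\|E\|,\qquad \|P^\sharp-P\|_F=O((p^2+s)\rho).$$

Because $u\ge0.95$, the matrix $UG^{-1}$ changes by $O(\rho)$ in Frobenius norm, and $\ln\det G$ changes by $O(\sqrt r\rho)$. The matrix $G$ changes by at most $3\rho\|U\|\le m^{-32}$. All resulting changes are smaller than $\omega$. ∎

## APPENDIX C: PROOF OF LEMMA 5.3

### A. Moving Coordinates

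Attach orthonormal complements $U_\perp,V_\perp$ to the state. In this appendix, $T,T',E$ stand for $U_\perp^TT$, $V_\perp^TT'$, and $U_\perp^TEV_\perp$. With $\Gamma=G^{-1}$, define the *reduced state*

$$\xi=(\Gamma,\Gamma',T,T',L,E).$$

A *move* $z=(\Omega,\Omega',D,D')$ takes the weights to

$$U^\sharp=U(I+\Omega)+U_\perp D,\qquad V^\sharp=V(I+\Omega')+V_\perp D'.$$

Put

$$\Gamma_1=(I+\Omega)^{-1}\Gamma(I+\Omega)^{-T},\qquad W=(I+D\Gamma_1D^T)^{-1/2},\qquad \bar T=T-D(I+\Omega)^{-1}\Gamma,$$

$$A=I+\Omega^T+D^TT,\qquad \bar\Pi=I-\bar TA^{-1}D^T,\qquad L_1=A'^{-T}LA^{-1}.$$

We carry the complement along by

$$U_\perp^\sharp=\big(U_\perp-U\Gamma(I+\Omega)^{-T}D^T\big)W .$$

Its columns are orthonormal and orthogonal to $U^\sharp$. Moreover, $U_\perp^{\sharp T}P=W\bar T$ and $U_\perp^{\sharp T}\Pi U_\perp=W\bar\Pi$. The Gram matrix of $U^\sharp$ and Property 2.2 now give

$$\begin{aligned}
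\Gamma^\sharp&=(I+\Gamma_1D^TD)^{-1}\Gamma_1, & L^\sharp&=(I+L_1D^TED')^{-1}L_1,\\
T^\sharp&=W(\bar TA^{-1}+\bar\Pi ED'L^\sharp), & E^\sharp&=W\bar\Pi(E-ED'L^\sharp D^TE)\bar\Pi'^TW'.
\end{aligned} \tag{10}$$

Thus $\xi^\sharp=\mathcal R(\xi;z)$ depends only on $\xi$ and $z$, and $\mathcal R(\xi;0)=\xi$.

For a tuple of matrices, let $\|\cdot\|$ be the largest spectral norm of a block, and let $\|\cdot\|_F$ be the Euclidean norm of all entries. Suppose that $\|\xi\|\le2$ and that $\|z\|$ is below a small absolute constant. Then (10) is a power series in the blocks and their transposes, with a convergent scalar majorant that does not depend on the dimensions. Differentiate termwise and use $\|B_1B_2B_3\|_F\le\|B_1\|\|B_2\|_F\|B_3\|$. This shows:

**(R)** As an operator for $\|\cdot\|_F$, the derivative of $\mathcal R$ is $O(1)$. It is $O(1)$-Lipschitz when the change of its argument is measured in $\|\cdot\|$.

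### B. Scaling and Linearization

Keep $s$ fixed at its value at $x_k$, and put $h=\eta s\le1$ and $\nu=1/s$. Multiply all weights by $\sqrt s$ and divide $C$ by $\|E_k\|$. The blocks $L,E$ at $x_k$ become matrices $L_\circ,E_\circ$ of norm one. Rule (1) becomes

$$\mathcal F(\xi)=\mathcal R(\xi;h\psi(\xi)),\qquad \psi(\xi)=(\Gamma-\nu I,\,\Gamma'-\nu I,\,T,\,T').$$

The energy of a step is now $h(\|T\|_F^2+\|T'\|_F^2)$.

Let $\xi_\circ=(\nu I,\nu I,0,0,L_\circ,E_\circ)$, so that $\psi(\xi_\circ)=0$. By (10), a move at $\xi_\circ$ has the following first-order effect:

$$\dot\Gamma=-\nu(\Omega+\Omega^T),\quad \dot L=-\Omega'L_\circ-L_\circ\Omega^T,\quad \dot E=0,\quad (\dot T,\dot T')=(\mathcal H-\nu)(D,D'). \tag{11}$$

Here $\mathcal H(D,D')=(E_\circ D'L_\circ,\,E_\circ^TDL_\circ^T)$. This operator is symmetric, has norm one, and has a unit eigenvector $w$ with eigenvalue one. We also write $w$ for the corresponding displacement of the blocks $(T,T')$.

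Let $\mathcal M$ be the derivative of $\mathcal F$ at $\xi_\circ$. The derivative of $\mathcal R(\cdot\,;0)$ is the identity, so (R) and the chain rule give

$$\|\mathrm D\mathcal F(\xi)-\mathcal M\|_{F\to F}=O(h\|\xi-\xi_\circ\|). \tag{12}$$

Put $\mu=1+h\gamma$. On $(T,T')$, the operator $\mathcal M$ is symmetric with spectrum in $[-1/2,\mu]$, and $\mathcal Mw=\mu w$.

On the remaining blocks, $\mathcal M$ multiplies the symmetric variations of $\Gamma,\Gamma'$ by $1-2\eta$, and adds them to the variation of $L$ with coefficients of norm $h$. There its $j$th power has norm at most $1+\min(2hj,1/\nu)$. Since $\nu\ge1/2$ or $\gamma\ge1/2$, we get

$$\|\mathcal M^j\|_{F\to F}\le4\mu^j. \tag{13}$$

Write each perturbation in the current orthonormal frames $[UG^{-1/2},U_\perp]$ and $[VG'^{-1/2},V_\perp]$. These frames depend only on the past. The coordinate vectors $\zeta_0,\zeta_1,\dots$ are therefore independent and uniform in a ball of radius $\rho'=\rho\sqrt s\in[m^{-40},m^{-39}]$.

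A perturbation is the move with $\Omega=\Gamma^{1/2}\zeta^\parallel$ and $D=\zeta^\perp$. Call the resulting map of reduced states $\mathcal K_\zeta$. It displaces $\xi$ by $O(\rho')$. Where $\Gamma,\Gamma'\succeq m^{-17}I$, the square root is $m^9$-Lipschitz in Frobenius norm, so

$$\mathrm D\mathcal K_\zeta=I+O(m^{-30}). \tag{14}$$

### C. A Trajectory of Low Energy Stays Near $\xi_\circ$

In the rest of this appendix, the constants in $O(\cdot)$ do not depend on $c_0$. Note that $n\le m^4$, $\theta\ge m^{-3}$, and $nh\theta\le101c_0$.

Let $\xi_j$ be the reduced state of $\tilde x_{k+j}$ for $0\le j<n$. Put

$$t_j^2=\|T_j\|_F^2+\|T'_j\|_F^2,\qquad q_j=\max(\|\Gamma_j-\nu I\|,\|\Gamma'_j-\nu I\|).$$

Suppose that the total energy $\sum ht_j^2$ is at most $\theta$.

In the original scale, Theorem 3.1(3) applies to each step, and each perturbation changes $u$ and $d$ by at most $\omega$. Hence $u\ge0.95$ and $d\le m^{15}$ throughout. In the new scale this gives $\Gamma,\Gamma'\succeq m^{-17}I$. Furthermore,

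$$q_j=O(\theta),\qquad \sum_jhq_j=O(\theta).$$

Indeed, if $d(x_k)\le\theta$, the recursion for $d$ gives $d=O(\theta)$ and $\sum\eta d=O(\theta)$, while $q_j\le2\nu d$. If $s\ge\ell/\theta$, then $q_j\le\nu\le\theta$ and $\sum hq_j\le n\eta=O(\ell/s)$.

While $\xi_j$ is within a small absolute distance of $\xi_\circ$, formulas (10) with $D=hT$ give

$$t_{j+1}\le(1+O(h))t_j+O(\rho'),$$

$$\|L_{j+1}-L_j\|+\|E_{j+1}-E_j\|=O(hq_j+ht_j^2+\rho').$$

The second estimate holds because $A-I-\Omega^T$, $W-I$, $\bar\Pi-I$, $D^TED'$, and $D'L^\sharp D^T$ are all $O(ht_j^2)$. The first implies $t_{j+1}^2\le t_j^2+O(ht_j^2+\rho')$.

Initially $t_0\le c_0\gamma+O(\rho')$. For small $c_0$, induction therefore gives $t_j=O(\sqrt{c_0})$ and $\|\xi_j-\xi_\circ\|\le t_j+O(\theta)$ for all $j<n$. The states just before the perturbations stay near $\xi_\circ$ by the same estimates. By the Cauchy–Schwarz inequality,

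$$\sum_{j<n}h\|\xi_j-\xi_\circ\|\le\sqrt{nh\theta}+O(nh\theta)=O(\sqrt{c_0}). \tag{15}$$

### D. Coupling

Fix $\zeta_1,\zeta_2,\dots$. Take two values of $\zeta_0$ that differ by $yw$ in the components $(D,D')$, with $y$ real. Suppose that both trajectories have energy at most $\theta$. Let $\chi_j$ be the difference of their reduced states.

The reduced state of $x_k$ is within $O(c_0\gamma)$ of $\xi_\circ$. Hence (R) and (11) give

$$\|\chi_0-y\gamma w\|_F=O(c_0)|y|\gamma .$$

By (12), (14), and (15),

$$\|\chi_{j+1}-\mathcal M\chi_j\|_F\le\beta_j\|\chi_j\|_F,\qquad \sum_j\beta_j=O(\sqrt{c_0}).$$

Variation of constants, (13), and the discrete Gronwall inequality give $\|\chi_j\|_F=O(\mu^j)\|\chi_0\|_F$. Substituting this back gives

$$\|\chi_j-\mathcal M^j\chi_0\|_F=O(\sqrt{c_0})\,\mu^j\|\chi_0\|_F .$$

For small $c_0$, it follows that $\|\chi_{n-1}\|_F\ge|y|\gamma\mu^{n-1}/2$.

Both trajectories stay near $\xi_\circ$, so $\|\chi_{n-1}\|_F=O(\sqrt m)$. Also, $\mu^{n-1}\ge2^{100\ell-1}\ge m^{69}$. Hence $|y|\le m^{-60}$.

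The values of $\zeta_0$ that give low energy thus meet every line in the direction $w$ in a set of diameter at most $m^{-60}$. The ball has dimension $(M+N)r\le2m$. Their probability is therefore at most $m^{-60}\sqrt{2m}/\rho'\le m^{-19}$. ∎

## APPENDIX D: PROOFS OF LEMMAS 5.4, 5.5 AND THEOREM 5.1

We work on $\mathcal G$ and use the following counting argument. Let $\mathcal I$ be an interval of safe steps before time $m^3$, with constant rate and total energy $\mathcal E$. Suppose that, with at most $f$ exceptions, each $k\in\mathcal I$ either has $e_k\ge v$, or satisfies the hypotheses of Lemma 5.3 on $x_k$ with $\theta/n\ge v$ and $n\le\bar n$. Then

$$|\mathcal I|\le\mathcal E/v+\bar n+f. \tag{$*$}$$

To see this, pass through $\mathcal I$ from the left. Advance by $n$ at an index of the second kind, and by one otherwise. Except for the exceptional steps and one unfinished block, each block has energy at least $v$ times its length.

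### A. Proof of Lemma 5.4

We show by induction that

$$\eta_*s_k\le1/200,\qquad \eta_*p_k^2\le1/21 .$$

Both hold at $k=0$. While they hold, Lemma 5.2 and (6) show that the steps are safe, with $u\ge0.99$ and $d\le2m^{14}$. Theorem 3.1(5) preserves the second inequality.

Suppose that the first inequality fails for the first time at $k$. Let $i<k$ be the last time with $\eta_*s_i\le1/400$, and let $\mathcal I=(i,k)$. On $\mathcal I$ we have $s>c_1r\ell^3/400$. For large $c_1$ this gives $\gamma\ge1/2$, $s\ge\ell/\theta$, and $n=O(\ell)$.

At each $j\in\mathcal I$, either Lemma 5.3 applies or $\tau_j>c_0\sqrt{s_j}/2$. In the latter case $e_j\ge c_0^2/2000$. So $(*)$ holds with $f=0$, $1/v=O(\ell^2)$, and $\mathcal E=O(r\ell)$. It gives $|\mathcal I|=O(r\ell^3)$, with a constant independent of $c_1$. By (6c),

$$s_k\le e^{3\eta_*(|\mathcal I|+1)}s_i\le e^{O(1/c_1)}s_i .$$

For large $c_1$ the last factor is less than two, which contradicts the choice of $k$. ∎

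### B. Proof of Lemma 5.5

By (6), on $[i,k)$ we have $\mathcal E\le5r\beta$ and $\sum\eta d_j=O(r\beta)$. Call $j$ exceptional if $d_j>c_0\lambda/(2\ell)$. There are $O(r\beta\ell/(\eta\lambda))$ such indices.

Let $j$ be any other index. If $\tau_j>c_0\lambda/2$, then $e_j\ge\eta c_0^2\lambda^2/5$. Otherwise $s_j>1+\lambda$, because $x_j$ is not $\lambda$-accurate. Then $\gamma\ge\lambda/2$, and Lemma 5.3 applies with

$$n=O(\ell/(\eta\lambda)),\qquad n/\theta=O(\ell^2/(\eta\lambda^2)).$$

The claim follows from $(*)$. ∎

### C. Proof of Theorem 5.1

*Step 1: Schedule A.* All steps are safe by Lemma 5.4. At time $\lceil15\ell/\eta_*\rceil$, (5) and (6) give $d\le1$ and $\Delta\le7r\ell$. Lemma 5.5 with $\beta=7\ell$ gives a $(1/10)$-accurate iterate after $O(r\ell^3/\eta_*)$ further steps.

From a $\lambda$-accurate iterate, Theorem 3.2 lets us apply Lemma 5.5 with $\beta=6\lambda$. A $(\lambda/2)$-accurate iterate then follows within $O(r\ell^2/(\eta_*\lambda))$ steps. Summing over the halvings, for $4m^{-2}\le\lambda\le1/10$ a $\lambda$-accurate iterate occurs by time

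$$O\big(r\ell^2(\ell+1/\lambda)/\eta_*\big),$$

provided that this time is less than $m^3$. We use only $\lambda$ of order $1/r$ or $\bar g$. Since $r^2/\varepsilon\le m$, these times and $k_*$ are at most $m^2$.

*Step 2: Schedule B.* Take $\lambda=10^{-4}/r$ in Step 1. For large $c_2$, a $\lambda$-accurate iterate occurs before time $k_1$. From then on, while the steps are safe, Theorem 3.2, (6), and (2) give

$$\Delta\le0.0007,\qquad d\le0.002,\qquad s\le1.01 .$$

Any regular state with $\Delta\le0.001$, $d\le0.003$, and $s\le1.02$ has $\tau^2\le0.008$. Indeed, the trial rate $\min(1/2,0.1/\tau^2)$ is admissible there, so Theorem 3.1(4) gives $\Delta\ge\min(\tau^2/8,1/40)$.

This applies to $x_k$. Hence $p_k\le2$, and by Lemma 5.2 it applies to $\tilde x_k$ too. The next step is therefore safe for every rate in $[\eta_*,1/2]$. By induction, all steps before time $m^3$ are safe.

Repeat the halving argument from time $k_1$, starting with $\beta=1/10$. A $\lambda$-accurate iterate occurs between times $k_1$ and $k_1+O(r\ell^2/(\eta\lambda))$.

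Under either schedule, we now have a $\lambda$-accurate iterate $x_i$ with $\lambda=c_4\bar g$, where $c_4$ is a small constant. After time $i$ the rate is a constant $\eta$.

*Step 3: $g<\varepsilon$.* Theorem 3.2 and (6a) give (4) for all $k\in[i,m^3]$.

*Step 4: $g\ge\varepsilon$.* Consider a state with $s\le1$ and small $d,\tau$. Scale $C$ so that $\|L\|=1$, and substitute $\Omega=\eta(\Gamma-I)$ and $D=\eta T$ in (10). Then $\|W\|\le1$ and $\bar T=T((1-\eta)I+O(\eta d))$. The matrices $A-I$, $\bar\Pi-I$, and $L^\sharp-L$ are $O(\eta(d+\tau^2))$. Hence

$$\tau_+\le\big[1-\eta+\eta s+O(\eta(d+\tau^2))\big]\tau .$$

Theorem 3.2 gives $s_i\le(1+8\lambda)^2(1-g)$. We claim that $x_k$ and $\tilde x_k$, for $i\le k\le m^3$, satisfy

$$s\le1-g/2,\qquad d\le3\lambda,\qquad \tau\le(1-\eta g/4)^{k-i}\lambda+m^{-27}.$$

Suppose this holds before time $k$. The energy spent since time $i$ is at most $8\lambda^2/g+m^{-50}\le\lambda$. By (6b), $d\le3\lambda$ and $\sum\eta d_j\le3\lambda$. By (6c), $s\le(1+O(\lambda))(1-g)\le1-g/2$. For small $c_4$, each earlier gradient step has contracted $\tau$ by the factor $1-\eta g/4$. The perturbations add at most $4\omega/(\eta g)\le m^{-27}$. This proves the claim.

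By the claim and (6b), all iterates from time $i+O(\ell/(\eta g))$ to time $m^3$ are $m^{-3}$-accurate. This gives (4) and $d_k\le\varepsilon$.

For the angles, $C=PU^TC+E$ implies

$$U_\perp^TX=U_\perp^TCY\Sigma^{-1}=(U_\perp^TP)U^TX+(U_\perp^TEV_\perp)(V_\perp^TY)\Sigma^{-1}.$$

Here $\|U_\perp^TP\|\le\tau$, $\|U\|\le2$, and $\|E\|/\sigma_r\le1-g/2$. Together with the symmetric identity, this gives

$$\max(\|U_\perp^TX\|,\|V_\perp^TY\|)\le4\tau/g\le\varepsilon .\qquad∎$$

## APPENDIX E: PROOF OF THEOREM 5.2

We show by induction that $\eta s_k\le0.01$ and $\eta p_k^2\le1/20$. While these hold, the steps are admissible, and $\sum\eta\tau_k^2\le4\Delta_0$. By Theorem 3.1(3),

$$d_k\le(1-\eta)^kd_0+f_k,\qquad f_k\ge0,\qquad \sum\eta f_k\le4\eta\Delta_0\le1 .$$

Hence $\sum\eta\min(1,d_k)\le\ln(1+d_0)+3$. Since $-2\ln\alpha\le3\eta\min(1,d)$, we obtain

$$\kappa_k\ge e^{-9}(1+d_0)^{-3}\kappa_0 .$$

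For small $c$, condition (7) and parts 2 and 5 of Theorem 3.1 close the induction. The iterates stay in a compact set of regular states, and $\sum d_k<\infty$.

Convergence follows by the argument of [12]. The function $\Delta$ is analytic with gradient $-(T,T')$, and it equals $\Delta_\infty=\lim\Delta_k$ on the compact limit set. Fact 2.2 and Theorem 3.1(4) give $\vartheta<1$ and $c'>0$ such that, for large $k$,

$$(\Delta_k-\Delta_\infty)^{1-\vartheta}-(\Delta_{k+1}-\Delta_\infty)^{1-\vartheta}\ge c'\tau_k .$$

So $\sum\tau_k<\infty$. The increments $U_+-U=\eta(T+U(G^{-1}-I))$ are summable, and $x_k$ converges to a state with $\tau=d=0$.

If $s\le1$ at the limit, then $\Delta=0$ by Theorem 3.2, and the limit is a global minimizer. At any state with $\tau=d=0$, equation (3b) shows that the Jacobian of (1), in the coordinates of Appendix C, is

$$\Omega\mapsto(1-\eta)\Omega-\eta\Omega^T,\qquad (D,D')\mapsto(1-\eta)(D,D')+\eta(ED'L,\,E^TDL^T). \tag{16}$$

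At our limit it is invertible, because $\eta\le0.01$ and $\eta s\le0.01$. If $s>1$, it has the eigenvalue $1+\eta(s-1)>1$.

As in [13], cover all such fixed points by countably many neighborhoods from Fact 2.3. The map (1) is rational, and its Jacobian determinant is not identically zero. Preimages of null sets are therefore null, so the initial states converging to these fixed points form a null set. The last assertion of the theorem follows from (5). ∎

## REFERENCES

[1] D.-Z. Feng, X.-D. Zhang, and Z. Bao, "A neural network learning for adaptively extracting cross-correlation features between two high-dimensional data streams," *IEEE Trans. Neural Netw.*, vol. 15, 2004.

[2] K. I. Diamantaras and S.-Y. Kung, "Cross-correlation neural network models," *IEEE Trans. Signal Process.*, vol. 42, pp. 3218–3223, 1994.

[3] Y. Miao and Y. Hua, "Fast subspace tracking and neural network learning by a novel information criterion," *IEEE Trans. Signal Process.*, vol. 46, 1998.

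[4] X.-W. Feng, X.-Y. Kong, C. He, and D.-H. Xu, "On the discrete-time dynamics of cross-coupled Hebbian algorithm," *J. Comput. Sci. Technol.*, vol. 37, pp. 252–265, 2022.

[5] R. A. Hauser, A. Eftekhari, and H. F. Matzinger, "PCA by determinant optimization has no spurious local optima," arXiv:1803.04049.

[6] F. Alimisis and B. Vandereycken, "Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent," arXiv:2209.03480.

[7] T. Tong, C. Ma, and Y. Chi, "Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent," *J. Mach. Learn. Res.*, vol. 22, 2021.

[8] X. Jia, H. Wang, J. Peng, X. Feng, and D. Meng, "Preconditioning matters: Fast global convergence of non-convex matrix factorization via scaled gradient descent," in *Proc. NeurIPS*, 2023.

[9] Y. Jedra and D. Shah, "$k$-SVD with gradient descent," arXiv:2502.00320.

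[10] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan, "On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points," arXiv:1902.04811.

[11] A. Sankar, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.

[12] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.

[13] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. COLT*, 2016.

[14] Y. Nakatsukasa, "Fast and stable randomized low-rank matrix approximation," arXiv:2009.11392.

[15] C. Musco and C. Musco, "Randomized block Krylov methods for stronger and faster approximate singular value decomposition," in *Proc. NIPS*, 2015.
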